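# THE CONSTRAINED RISK INEQUALITY FROM A SINGLE IDENTITY

Claude

*Autonomous unpublished manuscript*

The inequality of Brown and Low bounds the squared error risk at one parameter point from below when the risk at another is small and the likelihood ratio has a finite second moment. It is proved here, with its sharp constant, by taking the expectation of one polynomial identity. The identity also gives the cases of equality. The known consequences for superefficiency and adaptation are then recovered.

*Key words and phrases.* Constrained risk inequality, sum of squares, superefficiency, adaptive estimation.

**1. Introduction.** An estimator that is unusually accurate under one distribution must be inaccurate under distributions that are hard to tell from it. For squared error loss, Brown and Low (1996) expressed this as a sharp two point inequality. They used it to quantify superefficiency and to rederive the logarithmic cost of pointwise adaptation found by Lepskii (1990). The proofs given so far can be compared as follows.

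Brown and Low first solve the constrained minimization problem with a Lagrange multiplier, and then estimate the risk of the minimizer by two uses of the Cauchy–Schwarz inequality. Later work avoids the minimizer. See Cai, Low and Zhao (2007) for a generalization, and Cai and Low (2011) for a version with composite hypotheses that is proved by bounding the change in bias.

The shortest proof known to us is that of Duchi and Ruan (2021), who treat general losses. For squared error, in the notation of Section 2, it reduces to

$$|\theta|\le E_2|\delta-\theta_1|+E_2|\delta-\theta_2|\le \sqrt{IR_1}+\sqrt{R_2}. \tag{1.1}$$

This uses the triangle inequality and then Cauchy–Schwarz under each of the two distributions. Working with the bias removes the absolute values but keeps both integral inequalities.

In this paper these estimates are replaced by one step. We write down a polynomial identity in the estimator and the likelihood ratio, and take its expectation under the first distribution. No minimizer is needed, and neither the triangle, Cauchy–Schwarz nor Jensen inequality is invoked. The only estimate is that squares are nonnegative.

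The gain over (1.1) is modest. It lies in the number of steps and tools, and not in printed length. The two proofs are also related, since the two squares in the identity do the work of the two uses of Cauchy–Schwarz. Completing a square against a likelihood ratio is a standard device, familiar from the variational formula for the $\chi^2$ divergence [Polyanskiy and Wu (2025), Section 7.13]. We have not seen the identity itself elsewhere.

Section 2 contains the proof. Sections 3–5 recover the principal applications in Brown and Low (1996). The results and the two point constructions in those sections are essentially theirs.

**2. The inequality and its proof.** Let $P_1$ and $P_2$ have densities $f_1$ and $f_2$ with respect to a measure $\mu$, and let $\theta_1$ and $\theta_2$ be the real numbers to be estimated under them. Write $E_i$ for expectation under $P_i$. For an estimator $\delta$ put

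$$R_i=E_i(\delta-\theta_i)^2,\qquad q=\frac{f_2}{f_1},\qquad I=\int\frac{f_2^2}{f_1}\,d\mu ,$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. The hypothesis below forces $I<\infty$. Then $qf_1=f_2$ almost everywhere, so that

$$E_1q=1,\qquad E_1q^2=I,\qquad E_1\,q(\delta-\theta_2)^2=R_2. \tag{2.1}$$

THEOREM 1 [Brown and Low (1996)]. *Write $\theta=\theta_2-\theta_1$. If $0<\varepsilon<|\theta|/\sqrt I$ and $R_1\le\varepsilon^2$, then*

$$R_2\ge\bigl(|\theta|-\varepsilon\sqrt I\bigr)^2\ge\theta^2\Bigl(1-\frac{2\varepsilon\sqrt I}{|\theta|}\Bigr). \tag{2.2}$$

PROOF. Shift and reflect so that $\theta_1=0$ and $\theta>0$. Put $a=\varepsilon\sqrt I$ and $b=\theta-a>0$. At every sample point,

$$q(\theta-\delta)^2+ab\Bigl(\frac{\delta^2}{\varepsilon^2}+\frac{q^2}{I}\Bigr)=(b^2+2ab)\,q+q(\delta-a)^2+ab\Bigl(\frac{\delta}{\varepsilon}-\frac{q}{\sqrt I}\Bigr)^2. \tag{2.3}$$

[Expand $(\theta-\delta)^2=(b-(\delta-a))^2$ and note that the cross term of the last square contributes $-2bq\delta$.] Discard the last two terms and apply $E_1$. By (2.1) and $R_1\le\varepsilon^2$,

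$$R_2+2ab\ge b^2+2ab .$$

Thus $R_2\ge b^2$, and $b^2=\theta^2-2\theta a+a^2$ gives the second bound. □

All terms of (2.3) are nonnegative, so no question of integrability arises, even if $R_2=\infty$. If the two squares are kept, the same expectation shows exactly how far the risk lies above the bound.

PROPOSITION 1. *Under the hypotheses of Theorem 1, with $\theta_1=0$, $\theta>0$ and $a,b$ as above,*

$$R_2=b^2+E_2(\delta-a)^2+ab\,E_1\Bigl(\frac{\delta}{\varepsilon}-\frac{q}{\sqrt I}\Bigr)^2+ab\Bigl(1-\frac{R_1}{\varepsilon^2}\Bigr). \tag{2.4}$$

*Consequently $R_2=b^2$ if and only if, $P_1$-almost surely, $q\in\{0,I\}$ and $\delta=aq/I$.*

PROOF. Equation (2.4) is the expectation of (2.3). Its last three terms are nonnegative. The second of them vanishes exactly when $\delta=aq/I$ almost surely under $P_1$, and then $R_1=\varepsilon^2$, so the third vanishes too. For this $\delta$ the first equals $a^2E_1\,q(q/I-1)^2$, which is zero exactly when $q\in\{0,I\}$ almost surely. □

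REMARKS. The condition on $q$ was noted by Brown and Low. It holds in their example, where $P_1$ is uniform on $(0,1)$ and $P_2$ is uniform on $(0,1/B)$ for some $B>1$, so that $I=B$. Hence the first bound in (2.2) is sharp.

The example also explains the coefficients in (2.3). Regard both $\delta$ and $q$ as free variables, and seek a nonnegative polynomial

$$q(\theta-\delta)^2+\alpha\delta^2+\beta q^2-\gamma q .$$

For the resulting bound to be sharp, this polynomial and its gradient must vanish at the extremal point $(\delta,q)=(a,I)$. These three linear equations give $\alpha=ab/\varepsilon^2$, $\beta=ab/I$ and $\gamma=b^2+2ab$.

**3. Applications.** Two facts are used repeatedly. First, in a sequence of two point problems with differences $\theta_n\ne0$ and $I_n<\infty$,

$$\frac{I_nR_{1,n}}{\theta_n^2}\to0\quad\text{implies}\quad\liminf_{n\to\infty}\frac{R_{2,n}}{\theta_n^2}\ge1. \tag{3.1}$$

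Indeed, for fixed $\eta\in(0,1)$ and large $n$, Theorem 1 applies with $\varepsilon=\eta|\theta_n|/\sqrt{I_n}$ and gives $R_{2,n}\ge(1-\eta)^2\theta_n^2$. Second, if $\ln q$ is $N(-v/2,v)$ under $P_1$, then $I=E_1e^{2\ln q}=e^{v}$.

*A. A normal mean.* Let $\delta_n$ be based on $n$ independent $N(\theta,1)$ observations, and let $R(\theta,\delta_n)$ be its mean squared error.

THEOREM 2. *Let $r_n\to\infty$ and $\theta_n=(\ln r_n/n)^{1/2}$. If $R(0,\delta_n)=O(1/(nr_n))$, then*

$$\liminf_{n\to\infty}\frac{n}{\ln r_n}\,R(\theta_n,\delta_n)\ge1 .$$

PROOF. For the points $0$ and $\theta_n$ we have $v=n\theta_n^2$, so $I_n=r_n$. The first ratio in (3.1) is then $O(1/\ln r_n)$. □

*B. A signal in white noise.* Suppose that we observe

$$dX_t=f(t)\,dt+n^{-1/2}\,dW_t,\qquad |t|\le\tfrac12,$$

where $W$ is Brownian motion. For an integer $k\ge1$ and $M>0$, let $\mathscr F(k)$ consist of the $k$ times differentiable functions on $[-\frac12,\frac12]$ with $|f^{(k)}|\le M$. Put $\rho_k=2k/(2k+1)$ and $R(f,\delta_n)=E_f(\delta_n-f(0))^2$.

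THEOREM 3. *Let $r_n\to\infty$ with $n/\ln r_n\to\infty$, and let $m=\sup|f_0^{(k)}|<M$. If $R(f_0,\delta_n)=O(n^{-\rho_k}/r_n)$, then*

$$\liminf_{n\to\infty}\Bigl(\frac{n}{\ln r_n}\Bigr)^{\rho_k}\sup_{f\in\mathscr F(k)}R(f,\delta_n)>0 .$$

PROOF. Take a smooth $g$ that vanishes off $[-1,1]$, with $g(0)>0$ and $\int g=0$. After multiplying it by a small positive constant, we have $|g|\le\frac12$ and $|g^{(k)}|\le M-m$. Set

$$h=(\ln r_n/n)^{1/(2k+1)},\qquad f_n(t)=f_0(t)+h^kg(t/h).$$

Then $f_n\in\mathscr F(k)$, and the difference $\theta_n=f_n(0)-f_0(0)$ satisfies $\theta_n^2=g(0)^2(\ln r_n/n)^{\rho_k}$. Under $f_0$ the log likelihood ratio is $N(-v/2,v)$, with

$$v=n\int(f_n-f_0)^2\le nh^{2k+1}=\ln r_n .$$

Hence $I_n\le r_n$, and the first ratio in (3.1) is $O((\ln r_n)^{-\rho_k})$. The lower limit in the theorem is therefore at least $g(0)^2$. □

**4. Adaptation.** Let $k_1<k_2$, and suppose that the maximum risk of $\delta_n$ over $\mathscr F(k_2)$ is $O(n^{-\rho_{k_2}})$. The function $f_0\equiv1$ belongs to both classes, so Theorem 3 applies with $k=k_1$, $m=0$ and $r_n=n^{\rho_{k_2}-\rho_{k_1}}$. It gives

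$$\liminf_{n\to\infty}\Bigl(\frac n{\ln n}\Bigr)^{\rho_{k_1}}\sup_{f\in\mathscr F(k_1)}R(f,\delta_n)>0 .$$

Thus the rates $n^{-\rho_{k_1}}$ and $n^{-\rho_{k_2}}$ cannot be attained together.

**5. Regression and density estimation.** The proof of Theorem 3 uses the model only to obtain $I_n\le r_n$. Checking this bound for large $n$ extends the theorem, and with it Section 4, to the following two models.

In the regression model we observe $y_i=f(-\frac12+i/n)+e_i$ for $i=1,\dots,n$, with independent standard normal errors. At most $2nh+1$ design points lie in $[-h,h]$, and $nh\to\infty$. For large $n$ it follows that

$$v\le\tfrac14h^{2k}(2nh+1)\le nh^{2k+1}=\ln r_n ,$$

so $I_n\le r_n$.

In the density model we observe $n$ independent variables with density $f$ on $[-\frac12,\frac12]$. Here we restrict $\mathscr F(k)$ to densities and assume that $f_0$ is a density with $f_0(0)>0$. Choose $c>0$ with $f_0\ge c$ near $0$, and shrink $g$ so that also $\int g^2\le c$. Since $h\to0$ and $\int g=0$, the function $f_n$ is a density for large $n$, and

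$$I_n=\Bigl(1+\int_{-h}^{h}\frac{(f_n-f_0)^2}{f_0}\Bigr)^n\le\exp(nh^{2k+1})=r_n .$$
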